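# Filter Order in a Delay-Dependent Fuzzy $H_\infty$ Design Criterion: Sharp Rates for a Family of Two-State Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay-dependent fuzzy $H_\infty$ filters are commonly given as many states as the plant. This paper asks whether that is enough for the Lyapunov–Krasovskii criterion of Ma et al., whose integral terms also weight the filter state. It is shown that no order depending only on the plant order is enough. For an explicit single-rule plant with two states and a slow pole $-\varepsilon$, where $0<\varepsilon\le1/3$, and for delays with $0\le\tau\le h\le1$ and $\dot\tau\le\rho\le h/2$, the best level certified with a filter of order $k$ is, up to absolute constants,
$$hN\varepsilon^{N/(2N+1)}+\sqrt{h\rho},\qquad N=\min\{k+1,\lfloor\ln(1/\varepsilon)\rfloor\}.$$
The lower bound persists when the terms of the functional that do not involve $\tau(t)$ are replaced by an arbitrary quadratic form in the history. Hence, for $\rho\le h\varepsilon$ and $\varepsilon\to0$, one more filter state with Jensen's inequality beats every such refinement by an unbounded factor. Two examples give consequences for the actual filtering error and for the certified delay range of a two-rule plant.

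## I. Introduction

A standard way to design an $H_\infty$ filter for a Takagi–Sugeno (T–S) model with time-varying delay is to stack the plant and filter states and apply a Lyapunov–Krasovskii functional to the result [1]–[4]. Ma et al. [1] use a functional with three matrices, all acting on the stacked state, and estimate its derivative with the integral inequality of [5]. Their filter has the order of the plant.

Efforts to reduce conservatism have concentrated on the inequality and the functional. Reciprocal convexity was introduced in [6], and the Bessel–Legendre hierarchy in [7]. For stability with a constant delay, that hierarchy is asymptotically exact [8]. On the other hand, [9] proved that the Wirtinger inequality gives nothing beyond Jensen's when the functional is not augmented.

Additional states are known to help in related settings. Redundant equations improve delay criteria in [10]. Filters of order above that of the plant are designed for polytopic systems in [11]. Dynamic multipliers, which bring their own states, are used for varying delays in [12] and for robust estimation in [13], [14]. These works give sufficient conditions and design procedures. To our knowledge, they do not bound from below what all filters of a given order can certify, and no sharp dependence on the order is known for a delay criterion.

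This paper studies the filter order in the criterion of [1]. The filter cannot act on the plant, but its states enter the functional, so they may help to prove something about the plant. For a family of two-state plants, we determine this effect at every order up to absolute constants. When $h=1$ and $\rho\le\varepsilon$, the orders $0,1,2,3,\dots$ certify levels of size
$$\varepsilon^{1/3},\quad \varepsilon^{2/5},\quad \varepsilon^{3/7},\quad \varepsilon^{4/9},\ \dots$$
The infimum over all orders has size $\sqrt\varepsilon\ln(1/\varepsilon)$, and the true optimal level has size $\sqrt\varepsilon$.

The lower bounds allow any quadratic functional in which the current delay enters only through the usual term $\int_{t-\tau(t)}^t\zeta^TY\zeta$. They therefore cover any number of Legendre moments over $[t-h,t]$ and any integral inequality. Functionals with further dependence on $\tau(t)$, such as those of [15], are not covered.

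## II. Preliminaries

Consider the $p$-rule T–S model of [1], with state $x\in\mathbb R^n$.

*Plant Rule $i$:*
$$\begin{aligned}\dot x&=A_ix+A_{\tau i}x(t-\tau(t))+B_iw,\\ y&=C_ix+C_{\tau i}x(t-\tau(t))+D_iw,\\ z&=E_ix+E_{\tau i}x(t-\tau(t)).\end{aligned}$$
The delay is continuous and piecewise $C^1$, with $0\le\tau\le h$ and $\dot\tau\le\rho$, where $0\le\rho<1$. The filter shares the membership functions of the plant, but its order $k\ge0$ is free.

*Filter Rule $j$:*
$$\dot{\hat x}=\hat A_j\hat x+\hat B_jy,\qquad \hat z=\hat C_j\hat x,\qquad \hat x\in\mathbb R^k .$$

Let $\zeta=(x,\hat x)$ and $e=z-\hat z$, and let $\eta$ stand for $\zeta(t-\tau(t))$. After blending, the derivative of $\zeta$ and the error are
$$\zeta'=\bar A\zeta+\bar A_\tau\eta+\bar Bw,\qquad e=\bar E\zeta+\bar E_\tau\eta. \tag{1}$$
A stable filter *attains the level* $\gamma$ if $\|e\|_2\le\gamma\|w\|_2$ for zero initial data and all admissible delays.

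*Criterion C.* There are $P,Y,Z\succ0$ such that, for every membership vector, the form
$$\begin{aligned}&2\zeta^TP\zeta'+\zeta^TY\zeta-(1-\rho)\eta^TY\eta+h\zeta'^TZ\zeta'\\&\qquad-h^{-1}(\zeta-\eta)^TZ(\zeta-\eta)+|e|^2-\gamma^2|w|^2\end{aligned} \tag{2}$$
is negative definite in $(\zeta,\eta,w)$.

This criterion results from applying Jensen's inequality to the derivative of
$$V=\zeta^TP\zeta+\int_{t-\tau(t)}^t\zeta^TY\zeta\,ds+\int_{-h}^0\int_{t+r}^t\dot\zeta^TZ\dot\zeta\,ds\,dr .$$
It is also the criterion of [1, Lemma 2]. Indeed, the matrix $\Lambda$ there represents the form
$$-h^{-1}\big(|\zeta-\eta|_Z^2+3|\zeta+\eta-2\xi|_Z^2+5|\zeta-\eta-6\xi+6\tilde\xi|_Z^2\big),$$
and $\xi,\tilde\xi$ occur nowhere else. Maximizing over them removes the last two squares, in line with [9]. The inequality in [1] is printed with $-Y$ in place of $-(1-\rho)Y$, which is the case $\rho=0$; see Remark 3.

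For single-rule plants we also consider a much more permissive criterion.

*Criterion Q.* The filter is stable and attains the level $\gamma$. Moreover, there are $Y\succeq0$ and a symmetric bilinear form $V_0$ on $C^\infty([-h,0],\mathbb R^{n+k})$ such that
$$2V_0(\phi,\dot\phi)+\zeta^TY\zeta-(1-\rho)\eta^TY\eta+|e|^2-\gamma^2|w|^2\le0 \tag{3}$$
whenever $\phi$ is smooth, $\tau\in[0,h]$, $\zeta=\phi(0)$, $\eta=\phi(-\tau)$ and $\dot\phi(0)=\zeta'$.

Inequality (3) is the exact dissipation inequality for $V_0(\zeta_t,\zeta_t)+\int_{t-\tau(t)}^t\zeta^TY\zeta$, before any estimate is made. No positivity or continuity is required of $V_0$. It may contain Legendre moments, fixed partitions, multiple integrals or complete-type kernels. Criterion C implies Criterion Q.

The plant to be studied has one rule and two states. With $u(t)=x_1(t)-x_1(t-\tau(t))$, it is
$$\dot x_1=-x_1+w,\qquad \dot x_2=\varepsilon(u-x_2),\qquad y=u-2x_2,\qquad z=x_2. \tag{4}$$
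For this plant we always assume
$$0<\varepsilon\le\tfrac13,\qquad 0<h\le1,\qquad 0\le\rho\le h/2, \tag{5}$$
and write
$$L=\ln(1/\varepsilon),\qquad N=\min\{k+1,\lfloor L\rfloor\},\qquad R=\varepsilon^{-1/(4N+2)} .$$
Thus $\sqrt\varepsilon R=\varepsilon^{N/(2N+1)}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, independent of $k,\varepsilon,h,\rho$ and the filter.

*Filter order issue.* Let $\gamma_k$ and $\gamma_k^Q$ be the infimal levels for which some filter of order $k$ satisfies Criterion C and Criterion Q, respectively. Let $\gamma_*$ be the infimal level attained by stable filters of any order. Determine these quantities for (4).

The following known result will be needed.

*Lemma 1 (Richter [16]).* Given finitely many real integrable functions on a measure space, there is a positive combination of finitely many point masses that gives each of them the same integral.

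## III. Main Results

We first identify the feature of (2) that can make the order matter. The argument is of the usual elimination type [17].

*Lemma 2.* For any T–S plant, suppose that Criterion C holds for a filter of order $k>n$, with one of $Y,Z$ replaced by $\operatorname{diag}(X,0)$, where $X\succ0$ acts on $x$. Then Criterion C holds at the same level for a filter of order $n$.

*Proof.* Write $\eta=(\eta_x,\hat\eta)$. Only the other matrix involves $\hat\eta$. Maximizing (2) over $\hat\eta$ replaces that matrix, in its negative term, by its Schur complement onto the $x$ block. The same replacement in its positive term can only decrease (2). So (2) is negative definite in $(\zeta,\eta_x,w)$ with both $Y$ and $Z$ acting on $x$ alone.

Choose filter coordinates in which $P_{22}=I$ and the last $k-n$ columns of $P_{12}$ vanish. Set the last $k-n$ filter states to zero. Their derivatives drop out, and what remains is the form for the truncated filter. Finally add $\delta I$ to $Y$ and $\delta'I$ to $Z$, with $0<\delta'\ll\delta\ll1$. ∎

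*Remark 1.* An advantage of orders above $n$ thus requires both integral terms to weight the filter state, as they do in [1].

To prove feasibility we use duality. For a single-rule plant, assign vectors of a Euclidean space, not all zero, to the entries of $\zeta,\eta,w$, and define $\zeta'$ and $e$ by (1). For a coefficient vector $c$, write $f=c^T\zeta$, $f'=c^T\zeta'$ and $Sf=c^T(\zeta-\eta)$. Call the assignment a *Gram solution* if, for every $c$,
$$\langle f,f'\rangle=0,\qquad (1-\rho)\|f-Sf\|^2\le\|f\|^2,\qquad \|Sf\|\le h\|f'\|. \tag{6}$$

*Lemma 3.* If $\bar A+\bar A_\tau$ is Hurwitz and every Gram solution has $\|e\|<\gamma\|w\|$, then Criterion C holds.

*Proof.* Multiply the last two terms of (2) by a variable $t>0$, and let $P$ be any symmetric matrix. The matrices of the resulting forms make up a convex cone. If this cone contains no negative definite matrix, separation gives a nonzero matrix $\Gamma\succeq0$ whose trace pairing with the cone is nonnegative.

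Write $\Gamma$ as a Gram matrix. The coefficients of $P,Y,Z$ give (6), and the coefficient of $t$ gives $\|e\|\ge\gamma\|w\|$, a contradiction. So (2) is feasible with $P$ symmetric. Taking $\eta=\zeta$ and $w=0$ gives a strict Lyapunov inequality for $\bar A+\bar A_\tau$, whence $P\succ0$. ∎

*Theorem 1.* For the plant (4) under (5), put $\alpha_j=\varepsilon^{(2j+1)/(2N+1)}$ for $1\le j\le N$. The filter
$$\dot{\hat x}_j=\alpha_j(y-\hat x_j)\ \ (1\le j<N),\qquad \dot{\hat x}_j=-\hat x_j\ \ (N\le j\le k),\qquad \hat z=0$$
satisfies Criterion C at a level $\gamma\lesssim hN\varepsilon^{N/(2N+1)}+\sqrt{h\rho}$.

*Proof.* Introduce the coordinates
$$\xi_N=x_2,\qquad \xi_j=\frac{(\alpha_j-\varepsilon)\hat x_j+2\alpha_jx_2}{\alpha_j+\varepsilon}\quad(j<N).$$
Then $\xi_j'=\alpha_j(u-\xi_j)$, where $u=Sx_1$. In a Gram solution, (6) gives
$$\|x_1\|^2+\|x_1'\|^2=\|w\|^2,\qquad \|\xi_j\|^2=\langle\xi_j,u\rangle,\qquad \|\xi_j\|\le\|u\|\le h\|w\|,$$
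and the states $\hat x_j$ with $j\ge N$ vanish. If $w=0$, all the vectors vanish. So we may take $\|w\|=1$.

Put $\nu=\rho/(1-\rho)\le2\rho\le h$. By (6), the quadratic form $Q(f)=\nu\|f\|^2+2\langle f,Sf\rangle$ is nonnegative. Also $Q(x_1)\le2h$, and $Q(g)\le\nu\|g\|^2+2h\|g\|\|g'\|$ for every combination $g$ of the states. The Cauchy–Schwarz inequality for $Q$ gives
$$\nu\langle g,x_1\rangle+\langle g,u\rangle+\langle x_1,Sg\rangle\le\sqrt{Q(g)Q(x_1)} .$$
Therefore
$$\langle g,u\rangle\le4\sqrt{h\rho}\,\|g\|+h\|g'\|+2h\sqrt{\|g\|\|g'\|}. \tag{7}$$

For $j\ge2$, take $g=\xi_j-t\xi_{j-1}$ with $t=\alpha_j/\alpha_{j-1}$. Then $g'=\alpha_jd$, where $d=\xi_{j-1}-\xi_j$, so $g\perp d$. The identities $(1-t)\xi_j=g+td$ and $(1-t)\xi_{j-1}=g+d$ yield
$$\|g\|\le\|\xi_j\|,\qquad \|g'\|\le\alpha_j\|\xi_{j-1}\|\le\alpha_jh .$$
For $j=1$, take $g=\xi_1$, for which $\|g'\|\le\alpha_1\|u\|\le\alpha_1h$.

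Set $X_j=\|\xi_j\|/(h\sqrt{\alpha_j})$, $\beta_j=\sqrt{\rho/(h\alpha_j)}$ and $X_0=\alpha_0=1$. Dividing (7) by $h^2\alpha_j$, we obtain
$$X_j^2-X_{j-1}^2\le4\beta_jX_j+1+2(\alpha_{j-1}/\alpha_j)^{1/4}\sqrt{X_jX_{j-1}} .$$
Since $\alpha_0/\alpha_1=R^6$, this gives $X_1\lesssim\beta_1+R$. For $j\ge2$ the ratio is $R^4$, and
$$X_j-X_{j-1}\le4\beta_j+1+2R .$$
This follows on division by $X_j$ if $X_j\ge\max\{1,X_{j-1}\}$, and is trivial otherwise.

The $\beta_j$ grow with ratio $R^2\ge e^{1/3}$. Hence $X_N\lesssim NR+\beta_N$. Since $\|e\|=h\sqrt\varepsilon X_N$, Lemma 3 completes the proof. ∎

The filter of Theorem 1 outputs zero, so its states serve only the certificate. We next show that no other choice of poles, output matrix or form $V_0$ does essentially better.

Write $s=i\omega$, and let $\int$ mean $(2\pi)^{-1}\int_{\mathbb R}d\omega$ unless another variable is shown. Let $\mathcal H$ be the real Hilbert space of square-integrable functions with $f(-\omega)=\overline{f(\omega)}$, with $\langle f,g\rangle=\int f\bar g$. Put
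$$U=e^{-hs},\qquad \Delta=1-U,\qquad c_b=\frac{b^2}{b^2+\omega^2}.$$
A bounded quadratic form $K$ is identified with its symmetric operator, and
$$\partial K(f)=\frac{K(f)-K(Uf)}{h}.$$
For $f,g$ in the Hardy space $H^2$ of the right half-plane, we use the standard facts $\int fg=0$ and $\|f\|^2\ge2\varepsilon|f(\varepsilon)|^2$.

For a stable filter of order $k$, let
$$\chi(s)=(s+\varepsilon)\det(sI-\hat A),$$
and let $\mathcal K$ be the space of real strictly proper rational functions with denominator $\chi$. The transfer functions from $u$ to $x_2$ and to the filter states lie in $\mathcal K$. So does the transfer function from $u$ to $e$,
$$G(s)=\frac{\varepsilon}{s+\varepsilon}-\hat C(sI-\hat A)^{-1}\hat B\,\frac{s-\varepsilon}{s+\varepsilon},\qquad G(\varepsilon)=\tfrac12 . \tag{8}$$

*Lemma 4.* Suppose that (3) holds for the plant (4) and a stable filter. Let $x,sx\in\mathcal H\oplus\mathcal H$, let $0\preceq K\preceq I$ on that space, and put $u=K\Delta x$. If $\partial K\ge0$ on $\mathbb Rx+\mathcal Ku$, then
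$$\|Gu\|\le\gamma\|(1+s)x\| .$$

*Proof.* The vectors $x,sx,Ux,u$ and $\varphi u,U\varphi u$, with $\varphi\in\mathcal K$, span a finite-dimensional space. By Lemma 1, their inner products are unchanged when Lebesgue measure on $\mathbb R\times\{1,2\}$ is replaced by a suitable finite sum of point masses.

Let $\mathcal H_0$ be the space of complex functions on those points, with the real part of the inner product. Compress $K$ to the span, transfer it isometrically to $\mathcal H_0$, and extend it by zero. All hypotheses and both norms in the conclusion are preserved.

On $\mathcal H_0\oplus\mathcal H_0$, take the Halmos dilation [18]
$$\Pi=\begin{bmatrix}K&(K-K^2)^{1/2}\\(K-K^2)^{1/2}&I-K\end{bmatrix},$$
which is an orthogonal projection. Let $D$ be multiplication by $i\omega$ on the first summand and by a constant $i\Omega$ on the second. Then $D$ is skew-symmetric. Extend $U$ as $e^{-hD}$.

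Put $x_1=(x,0)$, $w=(I+D)x_1$ and $\tilde u=\Pi(I-U)x_1$. The first component of $\tilde u$ is $u$, and the second does not depend on $\Omega$. Define each remaining entry of $\zeta$ as $\varphi(D)\tilde u$, where $\varphi\in\mathcal K$ is its transfer function, and set
$$\eta=(I-\Pi)\zeta+\Pi U\zeta .$$
Since $x_1-\eta_1=\tilde u$, we have $D\zeta=\bar A\zeta+\bar A_\tau\eta+\bar Bw$ and $e=G(D)\tilde u$.

Choose an orthonormal basis of eigenvectors $b$ of $\Pi$. Put $\phi_b(t)=\langle e^{tD}\zeta,b\rangle$, entry by entry. Put $\tau_b=h$ if $\Pi b=b$, and $\tau_b=0$ otherwise. Then $\phi_b(-\tau_b)=\langle\eta,b\rangle$, so (3) applies to $(\phi_b,\tau_b,\langle w,b\rangle)$.

Sum (3) over $b$. Since $\dot\phi_b=\phi_{-Db}$, the sum of the $V_0$ terms is the trace of a symmetric matrix times a skew-symmetric one, and vanishes. Write $Y=\sum cc^T$. With $f=c^T\zeta$, each $c$ contributes at least
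$$\|f\|^2-\|(I-\Pi)f+\Pi Uf\|^2=\|\Pi f\|^2-\|\Pi Uf\|^2 .$$
As $\Omega\to\infty$, the second component of $f$ tends to zero by strict properness. The contribution therefore tends to $h\,\partial K(f_1)\ge0$, where $f_1$ is the first component. Finally, $\|e\|\ge\|Gu\|$ and $\|w\|=\|(1+s)x\|$. ∎

The next lemma is a discrete form of Kato's construction of positive commutators [19].

*Lemma 5.* If finitely many $n_j\in\mathcal H$ satisfy $\sum_j|n_j|^2\lesssim(1+h^2\omega^2)^{-1}$, there is a form $K$ with $\|K\|\lesssim1$ and $\partial K(f)=\sum_j\langle f,n_j\rangle^2$.

*Proof.* Take $K(f)=h\sum_j\sum_{m\ge0}\langle U^mf,n_j\rangle^2$. By Parseval's identity,
$$K(f)\le\sum_j\int_{|\omega|\le\pi/h}\Big|\sum_{l\in\mathbb Z}(f\bar n_j)(\omega+2\pi l/h)\Big|^2 .$$
The Cauchy–Schwarz inequality in $l$ bounds this by a constant times $\|f\|^2$. The formula for $\partial K$ follows by telescoping. ∎

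The main step places as much spectral density near the frequency $\varepsilon$ as the gaps between the filter poles allow.

*Lemma 6.* For every stable filter of order $k$, there are a positive even function $\mu$ and a form $K_1$ on $\mathcal H$ such that
$$\int\mu\lesssim1,\qquad \omega^2\mu\lesssim1,\qquad \mu\gtrsim(NR)^2c_\varepsilon,\qquad \|K_1\|\lesssim1,$$
and $\partial K_1(f)\ge\langle f,\sqrt\mu\rangle^2$ for all $f\in\mathcal K\sqrt\mu$.

*Proof.* Fix $\theta=1/250$ and $q=4/\theta$. Let $c_*\le1/2$ be a small absolute constant, chosen in Step 2.

**Step 1: frequency windows.** We choose intervals $[l_j,a_j]\subset[\varepsilon,1]$, $1\le j\le M$, with $a_{j+1}\le l_j$ and $a_j\ge ql_j$, together with functions $\Theta_j^\pm$.

*Case A: $k+1\le c_*L$.* Here $N=k+1$. Write the roots of $(s+1)\chi(s)$, with multiplicity, as $-\lambda$. Their moduli cut $[\varepsilon,1]$ into at most $N$ gaps. For a given gap, call $\lambda$ fast or slow according as $|\lambda|$ lies above or below it, and put
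$$l=\sum_{\rm slow}|\lambda|,\qquad \frac1a=\sum_{\rm fast}\frac1{|\lambda|}.$$
Keep the gaps with $a\ge ql$, in decreasing order. Each retained interval $[l,a]$ lies in the closure of its gap.

The function $\Phi(t)=\sum_\lambda\min\{|\lambda|/t,t/|\lambda|\}$ has $\int_0^\infty\Phi\,dt/t=2(N+1)\le4N$. So $\{t\in[\varepsilon,1]:\Phi(t)<1\}$ has logarithmic measure at least $L-4N$. On a gap, $\Phi(t)=l/t+t/a$, so $\Phi(t)<1$ implies $l<t<a$. Hence
$$\sum_{j=1}^M\ln(a_j/l_j)\ge L-(4+\ln q)N. \tag{9}$$

Define the real Blaschke products
$$\Theta_j^+=\prod_{\rm fast}\frac{1-s/\bar\lambda}{1+s/\lambda},\qquad \Theta_j^-=\prod_{\rm slow}\frac{s-\bar\lambda}{s+\lambda}.$$
Every factor has modulus one on the imaginary axis. A fast factor differs from $1$ by at most $4|\omega|/|\lambda|$: estimate directly for $|\omega|\le|\lambda|/2$, and use the bound $2$ otherwise. Likewise, a slow factor differs from $1$ by at most $4|\lambda|/|\omega|$.

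*Case B: $k+1>c_*L$.* Take $a_j=q^{1-j}$, $l_j=q^{-j}$, $M=\lfloor L/\ln q\rfloor$, $\Theta_j^+=1$ and $\Theta_j^-=0$.

In both cases,
$$|1-\Theta_j^+|\le\frac{4|\omega|}{a_j},\qquad |1-\Theta_j^-|\min\Big\{1,\frac{a_j}{|\omega|}\Big\}\lesssim\min\Big\{1,\frac{l_j}{|\omega|}\Big\}. \tag{10}$$

**Step 2: heights.** Put $\sigma_0=1$ and $\sigma_j=\sigma_{j-1}+d_j$, where $d_j>0$ is the unique solution of
$$d_j^4=\theta\,\frac{a_j}{l_j}\Big(\frac{\sigma_{j-1}}{\sigma_{j-1}+d_j}\Big)^2. \tag{11}$$
Since $\theta a_j/l_j\ge4$, we have $d_j\ge1$. We claim that
$$\sigma_M\gtrsim NR. \tag{12}$$

In Case B, $N\ge c_*L$, so $NR\lesssim L\lesssim M+1\le\sigma_M$.

In Case A, multiplying the equations (11) and using (9) gives $\sigma_M^2\prod d_j^4\ge e^{L-CN}$, with $C$ absolute. Pad the product with $N-M$ factors equal to $1$. The arithmetic–geometric mean inequality gives
$$(\sigma_M+N)^{4N+2}\ge N^{4N}e^{L-CN}.$$
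Thus $\sigma_M+N\ge cNR$ for an absolute $c>0$. Since $R\ge e^{1/(6c_*)}$, we can fix $c_*$ so that $cR\ge2$. This proves (12).

Now put $r_j=\sigma_j^2$ and $\delta_0=b_0=1$. For $j\ge1$, put
$$\delta_j=r_j-r_{j-1},\qquad b_j=\theta a_jr_{j-1}/r_j=d_j^4l_j .$$
Then
$$a_{j+1}\le l_j\le b_j\le\theta a_j,\qquad r_jb_j\le\theta^j,\qquad \delta_j\le2d_j\sigma_j. \tag{13}$$
In particular, each of the sequences $a_j,b_j,l_j$ decreases with ratio at most $\theta$.

**Step 3: the density.** Let $m=\Delta/(hs)$. This function is in $H^\infty$, with $|m|\le1$ and $|1-m|\le h|\omega|/2$. Define
$$\kappa_j=\frac{b_j}{s+b_j}\Big(\frac{a_j}{s+a_j}\Big)^2,\qquad F_j=m\Theta_j^+\kappa_j,$$
$$\mu=c_1+\sum_{j=1}^M\delta_j\operatorname{Re}F_j,\qquad \tilde\mu=\sum_{j=0}^M\delta_jc_{b_j}.$$
Since $c_b$ increases with $b$, we have $\tilde\mu\ge r_jc_{b_j}$ for every $j$.

Write $F_j=H_jb_j/(s+b_j)$. Then $|H_j-1|\le7|\omega|/a_j$ and $|H_j|\le a_j/|\omega|$. Using the first bound for $|\omega|\le a_j$ and the second otherwise, we get
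$$|\operatorname{Re}F_j-c_{b_j}|\le14(b_j/a_j)c_{a_j}.$$
Consequently,
$$|\mu-\tilde\mu|\le14\theta\sum_{j=1}^M\min\{\delta_j,r_{j-1}\}\,c_{a_j}.$$

Fix $\omega$, and let $J$ be the number of indices with $a_j\ge|\omega|$. If $J\ge1$, the terms with $j\le J$ sum to at most $2r_{J-1}\le4\tilde\mu$, because $b_{J-1}\ge|\omega|$. If $J<M$, note that $r_ja_{j+1}^2\le\theta^2r_{j-1}a_j^2$. So the remaining terms sum to at most
$$2r_Ja_{J+1}^2/\omega^2\le4r_Jc_{a_{J+1}}\le4r_Jc_{b_J}\le4\tilde\mu .$$
Since $112\theta<1/2$, it follows that
$$\tfrac12r_jc_{b_j}\le\tfrac12\tilde\mu\le\mu\le\tfrac32\tilde\mu. \tag{14}$$
The three bounds on $\mu$ now follow from (12)–(14) and $b_M\ge\varepsilon$.

**Step 4: two representations.** For $f=\varphi\sqrt\mu$ with $\varphi\in\mathcal K$, we have $\int\varphi F_j=0$. Hence
$$\langle f,\sqrt\mu\rangle=\langle f,c_1/\sqrt\mu\rangle+\sum_{j=1}^M\ell_j,\qquad \ell_j=\frac{\delta_j}2\int\varphi\bar F_j. \tag{15}$$

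In Case A, $\varphi\,\overline{\Theta_j^+\Theta_j^-}$ is strictly proper with all poles in the open right half-plane, so it is the conjugate of an $H^2$ function. Thus $\int\varphi\,\overline{\Theta_j^-F_j}=0$, which is trivial in Case B. Therefore
$$\ell_j=\langle f,v_j\rangle,\qquad v_j=\frac{\delta_j(1-\Theta_j^-)F_j}{2\sqrt\mu}.$$
By (10), (13) and (14),
$$|v_j|\lesssim d_j\min\{1,l_j/|\omega|\}\min\{1,a_j/|\omega|\}. \tag{16}$$

For the second representation, observe that $\bar F_j=m\kappa_j\Psi_j$ on the imaginary axis, where
$$\Psi_j(s)=e^{hs}\,\Theta_j^+(-s)\,\kappa_j(-s)/\kappa_j(s).$$
This function has modulus one on the axis, and $\Psi_j(0)=1$. It is holomorphic and bounded by an absolute constant on $|s|\le b_j/2$, since $|\Theta_j^+(-s)|\le e^{3|s|/a_j}$ there. By Cauchy's estimates, $|\Psi_j'(0)|\lesssim1/b_j$, and on the axis
$$T_j:=\Psi_j-1-\Psi_j'(0)\frac{b_js}{s+b_j}\quad\text{satisfies}\quad|T_j|\lesssim\min\{1,\omega^2/b_j^2\}.$$
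As $m\kappa_j(\Psi_j-T_j)\in H^2$, we may replace $\Psi_j$ by $T_j$ in (15). This gives
$$h\ell_j=\langle\Delta f,\tilde v_j\rangle,\qquad \overline{\tilde v_j}=\frac{\delta_j\kappa_jT_j}{2s\sqrt\mu},\qquad |\tilde v_j|\lesssim\frac{d_j}{b_j}\min\Big\{\frac{|\omega|}{b_j},\frac{b_j}{|\omega|}\Big\}. \tag{17}$$

**Step 5: the form.** With $\pi_{jj}=1$ and $\pi_{ij}=2$ for $i<j$, define on all of $\mathcal H$
$$K_0(f)=\sum_{i\le j}\pi_{ij}\langle f,v_j\rangle\langle f,\tilde v_i\rangle .$$
Let $g_b=b^{-1/2}\min\{1,b/|\omega|\}$. For $a\le b$, direct integration gives $\langle g_a,g_b\rangle\lesssim\sqrt{a/b}\,(1+\ln(b/a))$. So the Gram matrices of the families $(g_{l_j})$ and $(g_{b_j})$ have bounded row sums, and
$$\sum_j\langle|f|,g_{l_j}\rangle^2+\sum_j\langle|f|,g_{b_j}\rangle^2\lesssim\|f\|^2 .$$
By (16) and (17), $|v_j|\lesssim d_j\sqrt{l_j}\,g_{l_j}$ and $|\tilde v_i|\lesssim d_ib_i^{-1/2}g_{b_i}$. Moreover,
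$$d_id_j\sqrt{l_j/b_i}=\Big(\frac{l_jb_j}{l_ib_i}\Big)^{1/4}\le\theta^{(j-i)/2}\qquad(i\le j). \tag{18}$$
Hence $\|K_0\|\lesssim1$.

For $f\in\mathcal K\sqrt\mu$, the two representations give
$$\partial K_0(f)=\Big(\sum_j\ell_j\Big)^2+\sum_{i\le j}\pi_{ij}\frac{d_id_jl_j}{b_i}\langle f,n_j\rangle\langle f,\tilde n_i\rangle,$$
where $n_j=\bar\Delta v_j/(hd_jl_j)$ and $\tilde n_i=b_i\bar U\tilde v_i/d_i$. By (18) and $l_j\le b_i$, the last sum is at least
$$-C\sum_j\big(\langle f,n_j\rangle^2+\langle f,\tilde n_j\rangle^2\big).$$

By (16) and (17), both $|n_j|$ and $|\tilde n_j|$ are $\lesssim\min\{|\omega|/l_j,1,a_j/|\omega|\}$. The windows lie in $(0,1]$, have disjoint interiors and decrease geometrically. Therefore
$$\sum_j(|n_j|^2+|\tilde n_j|^2)\lesssim(1+\omega^2)^{-1}.$$
The same bound holds for $|c_1/\sqrt\mu|^2$. Since $h\le1$, Lemma 5 supplies a bounded form which, added to $2K_0$, gives a form $K_1$ with
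$$\partial K_1(f)\ge2\Big(\sum_j\ell_j\Big)^2+2\langle f,c_1/\sqrt\mu\rangle^2 .$$
By (15), this is at least $\langle f,\sqrt\mu\rangle^2$. ∎

*Theorem 2.* For the plant (4) under (5), if a stable filter of order $k$ satisfies (3) for some $V_0$ and $Y\succeq0$, then $\gamma\gtrsim hN\varepsilon^{N/(2N+1)}$.

*Proof.* Take $\mu$ and $K_1$ from Lemma 6, and put
$$v=\sqrt\mu,\qquad x_0=h^{-1}\mathbf 1_{[-1,1]},\qquad v_0=\Delta x_0/\|\Delta x_0\|^2 .$$
Here $\|\Delta x_0\|\asymp1$ and $|v_0|\lesssim\mathbf 1_{[-1,1]}$. On $\mathcal H\oplus\mathcal H$, the form $K_2(f_1,f_2)=2\langle f_1,v_0\rangle\langle f_2,v\rangle$ has norm $\lesssim1$, and
$$\partial K_2=2\langle f_1,\bar\Delta v_0/h\rangle\langle f_2,v\rangle+2\langle f_1,\bar Uv_0\rangle\langle f_2,\bar\Delta v/h\rangle .$$
This is at least minus the sum of the squares of the four inner products.

When $f_2\in\mathcal Kv$, the square of $\langle f_2,v\rangle$ is compensated by adding $K_1(f_2)$. The other three squares are compensated by forms from Lemma 5. For the last of them, we use
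$$|\bar\Delta v/h|^2\le\min\{\omega^2,4/h^2\}\,\mu\lesssim(1+h^2\omega^2)^{-1}.$$
Each added form acts on one summand only. The total $\tilde K$ has $\|\tilde K\|\le C$, with $C$ absolute, and $\partial\tilde K\ge0$ on $\mathcal H\oplus\mathcal Kv$.

Let $K=(I+\tilde K/C)/2$ and $x=(x_0,0)$. Then $0\preceq K\preceq I$ and $\partial K=\partial\tilde K/(2C)$. The second component of $u=K\Delta x$ is $v/(2C)$, so $\mathbb Rx+\mathcal Ku\subset\mathcal H\oplus\mathcal Kv$. Since $\|(1+s)x\|\lesssim1/h$, Lemmas 4 and 6 give
$$\gamma\gtrsim h\|Gv\|\gtrsim hNR\,\Big\|\frac{\varepsilon G}{s+\varepsilon}\Big\|\gtrsim hNR\sqrt\varepsilon\,|G(\varepsilon)|. \tag{19}$$
By (8), $G(\varepsilon)=1/2$. ∎

It remains to compare the certified levels with the true one.

*Theorem 3.* For the plant (4) under (5), and for every $k\ge0$,
$$\boxed{\ \gamma_k\asymp\gamma_k^Q\asymp hN\varepsilon^{N/(2N+1)}+\sqrt{h\rho},\qquad \gamma_*\asymp h\sqrt\varepsilon+\sqrt{h\rho}.\ }$$

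*Proof.* We have $\gamma_*\le\gamma_k^Q\le\gamma_k$. By Theorems 1 and 2, it suffices to prove the estimate for $\gamma_*$.

For the upper bound, take $\hat z=0$ and $\|w\|_2=1$. Extend the signals by zero, and the delay by $\tau(0)$, to $t<0$. On $H^1(\mathbb R)$, the operator $Sf=f-f(\cdot-\tau(\cdot))$ satisfies the two inequalities in (6), by a change of variable and the Cauchy–Schwarz inequality. Also $\|x_1\|^2+\|\dot x_1\|^2=1$. So the proof of (7) applies to every $g\in H^1(\mathbb R)$.

Let $g$ be the square-integrable solution of $-\dot g+\varepsilon g=\varepsilon x_2$. Then $\langle g,u\rangle=\|x_2\|^2$, $\|g\|\le\|x_2\|$ and $\|\dot g\|\le\varepsilon\|x_2\|$. Hence
$$\|x_2\|\le4\sqrt{h\rho}+h\varepsilon+2h\sqrt\varepsilon .$$

For the lower bound, let $x_1$ rise linearly from $0$ to $1$ on $[0,1]$, stay at $1$ on $[1,3]$, and fall linearly to $0$ on $[3,4]$. Put $w=\dot x_1+x_1$. Let $\tau$ equal $h$ on $[0,2]$, decrease to $0$ on $[2,3]$, and vanish on $[3,5]$. Then $u\ge0$, $u$ is supported in $[0,2]$, and $\int u\,dt=h$.

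If $\rho>0$, the delay can return to $h$ by the time $T=5+2h/\rho\lesssim h/\rho$. Repeat the pattern $r=1+\lfloor1/(\varepsilon T)\rfloor$ times with period $T$. If $\rho=0$, take $r=1$. Then $\|w\|_2\asymp\sqrt r$, and the Laplace transform of $u$ at $\varepsilon$ is at least $e^{-2}rh$. By (8), every stable filter has $\|e\|_2\gtrsim\sqrt\varepsilon\,rh$. Thus
$$\gamma_*\gtrsim h\sqrt{\varepsilon r}\gtrsim h\sqrt\varepsilon+\sqrt{h\rho}.$$
∎

*Remark 2.* Suppose that $\rho\le h\varepsilon$. For $k+2\le L$, Theorem 3 gives
$$\gamma_k^Q/\gamma_{k+1}\asymp\varepsilon^{-1/((2k+3)(2k+5))}.$$
So one more filter state outweighs every choice of $V_0$ by an unbounded factor. Moreover, $\inf_k\gamma_k\asymp L\gamma_*$. Coming within a fixed factor of this infimum requires $Ne^{L/(4N+2)}=O(L)$, and hence an order at least proportional to $\ln(1/\varepsilon)$. For fixed $\rho>0$, by contrast, the improvement on this plant stops at the floor $\sqrt{h\rho}$.

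*Remark 3.* The factor $1-\rho$ in (2) cannot be omitted. For $h=1$ and $\rho=0.2$, the inequality printed in [1, Lemma 2] is feasible for (4) at a level $\lesssim\varepsilon^{3/7}$, whereas $\gamma_*\asymp1$.

## IV. Examples

Table I lists the rates for small $\varepsilon$ and $\rho=0$. The entries are proved orders of magnitude. The exponents are close, so the gaps open slowly, and the constants have not been optimized.

**Table I. Dependence on the filter order**

| Order $k$ | Filter poles in Theorem 1 | $\gamma_k/h$ | $h_k$ in Example 2 |
|---|---|---|---|
| 0 | none | $\varepsilon^{1/3}$ | $\varepsilon^{1/6}$ |
| 1 | $-\varepsilon^{3/5}$ | $\varepsilon^{2/5}$ | $\varepsilon^{1/10}$ |
| 2 (full order) | $-\varepsilon^{3/7},-\varepsilon^{5/7}$ | $\varepsilon^{3/7}$ | $\varepsilon^{1/14}$ |
| 3 | $-\varepsilon^{1/3},-\varepsilon^{5/9},-\varepsilon^{7/9}$ | $\varepsilon^{4/9}$ | $\varepsilon^{1/18}$ |

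### A. Example 1

The restriction to full order can make the designed filter worse in actual performance. Take $h=1$ and $\rho=0$, and add to (4) the measurement $y_2=x_2+\delta w_2$. Here $w_2$ is a second noise input and $\delta=\varepsilon^{7/16}$. Note that $3/7<7/16<4/9$.

The filter $\dot{\hat x}=y_2-\hat x$, $\hat z=\hat x$ gives $e'=-e+x_2'-\delta w_2$. In a Gram solution, $w\ne0$ as before, and
$$\|e\|\le\|x_2'\|+\delta\|w_2\|\le(\varepsilon+\delta)\|w\| .$$
By Lemma 3, the level $2\delta$ is certified. An idle stable state makes this filter full order.

Now take any full-order filter whose certified level is within a factor of two of the best full-order level, and so at most $4\delta$. Let $F$ be its transfer function from $y_2$ to $\hat z$. With $w_2=0$, the proof of (19) is unchanged, and now $G(\varepsilon)=(1-F(\varepsilon))/2$. Thus
$$|1-F(\varepsilon)|\lesssim\delta\varepsilon^{-3/7}\to0 .$$
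For small $\varepsilon$, the true gain of this filter is therefore at least $\delta\|F\|_\infty\ge\delta/2$.

The third-order filter of Theorem 1 ignores $y_2$. Its certified level, and hence its true gain, is $\lesssim\varepsilon^{4/9}=o(\delta)$.

### B. Example 2

A filter can also enlarge the delay range over which the plant is certified stable. Take $\rho=0$, and consider the two-rule plant
$$\dot x_1=-x_1\pm\varepsilon^{-1/2}x_2,\qquad \dot x_2=\varepsilon(u-x_2),\qquad y=u-2x_2,\qquad z=0 .$$
Let $h_k$ be the supremum of the $h$ for which Criterion C holds with some filter of order $k$ whose two rules coincide. We may take $\hat C=0$.

The criterion says that the form (2) for the plant (4), without its last two terms, is negative on all nonzero triples with $\varepsilon w^2\le x_2^2$. By the S-lemma, this holds exactly when adding $\lambda(x_2^2-\varepsilon w^2)$ makes the form negative definite for some $\lambda\ge0$. The coefficient of $w^2$ forces $\lambda>0$. After scaling, this is Criterion C for (4) with $\hat C=0$ and $\gamma=\sqrt\varepsilon$.

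Feasibility is preserved when $h$ decreases. So, for fixed $k$ and small $\varepsilon$, Theorems 1 and 2 give
$$h_k\asymp\frac{\varepsilon^{1/(4k+6)}}{k+1}.$$
Each added state enlarges the certified range by an unbounded factor, although no signal passes from the filter to the plant.

## V. Conclusions

In the delay-dependent criterion of [1], filter states take part in the certificate as well as in the estimate. For a family of two-state plants, the best certified level has been determined at every filter order up to absolute constants. When $\rho\le h\varepsilon$, each additional state gains an unbounded factor as $\varepsilon\to0$, and the infimum over all orders still exceeds the true optimum by a factor of order $\ln(1/\varepsilon)$. Neither conclusion changes when the part of the functional independent of $\tau(t)$ is replaced by an arbitrary quadratic form. Whether functionals with a richer dependence on $\tau(t)$ remove the effect is left open.

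## References

[1] Q. Ma, L. Li, J. Shen, H. Guan, G. Ma and H. Xia, "Improved fuzzy $H_\infty$ filter design method for nonlinear systems with time-varing delay," arXiv preprint, September 2022.

[2] C. Lin, Q. G. Wang, T. H. Lee and B. Chen, "$H_\infty$ filter design for nonlinear systems with time-delay through T–S fuzzy model approach," *IEEE Trans. Fuzzy Syst.*, vol. 16, 2008.

[3] Y. K. Su, B. Chen, C. Lin and H. G. Zhang, "A new fuzzy $H_\infty$ filter design for nonlinear continuous-time dynamic systems with time-varying delays," *Fuzzy Sets Syst.*, vol. 160, 2009.

[4] S. J. Huang, X. Q. He and N. N. Zhang, "New results on $H_\infty$ filter design for nonlinear systems with time delay via T–S fuzzy models," *IEEE Trans. Fuzzy Syst.*, vol. 19, 2011.

[5] H. B. Zeng, Y. He, M. Wu and J. She, "New results on stability analysis for systems with discrete distributed delay," *Automatica*, vol. 60, 2015.

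[6] P. Park, J. W. Ko and C. Jeong, "Reciprocally convex approach to stability of systems with time-varying delays," *Automatica*, vol. 47, 2011.

[7] A. Seuret and F. Gouaisbaut, "Hierarchy of LMI conditions for the stability analysis of time-delay systems," *Syst. Control Lett.*, vol. 81, 2015.

[8] M. Bajodek, A. Seuret and F. Gouaisbaut, "On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation," arXiv:2207.08423.

[9] C. K. Zhang, Y. He, L. Jiang and M. Wu, "Notes on stability of time-delay systems: bounding inequalities and augmented Lyapunov–Krasovskii functionals," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[10] Y. Ariba and F. Gouaisbaut, "An augmented model for robust stability analysis of time-varying delay systems," *Int. J. Control*, vol. 82, 2009.

[11] L. Frezzatto, M. C. de Oliveira, R. C. L. F. Oliveira and P. L. D. Peres, "Robust non-minimal order filter and smoother design for discrete-time uncertain systems," *Int. J. Robust Nonlinear Control*, vol. 27, 2017.

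[12] C. Y. Kao and A. Rantzer, "Stability analysis of systems with uncertain time-varying delays," *Automatica*, vol. 43, 2007.

[13] C. W. Scherer and İ. E. Köse, "Robustness with dynamic IQCs: an exact state-space characterization of nominal stability with applications to robust estimation," *Automatica*, vol. 44, 2008.

[14] P. Seiler, B. Vanek, J. Bokor and G. J. Balas, "Robust $H_\infty$ filter design using frequency gridding," *Proc. American Control Conf.*, 2011.

[15] A. Seuret and F. Gouaisbaut, "Stability of linear systems with time-varying delays using Bessel–Legendre inequalities," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[16] H. Richter, "Parameterfreie Abschätzung und Realisierung von Erwartungswerten," *Blätter der DGVFM*, vol. 3, 1957.

[17] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust Nonlinear Control*, vol. 4, 1994.

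[18] P. R. Halmos, "Normal dilations and extensions of operators," *Summa Brasil. Math.*, vol. 2, 1950.

[19] T. Kato, "Smooth operators and commutators," *Studia Math.*, vol. 31, 1968.
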